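# Exact Margins for Tropical SVMs via Shapley Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical support vector machines, introduced by Gärtner and Jaggi, classify a point by the monomial that dominates there. Allamigeon, Boïté, Gaubert and Molfessis showed that the best hard margin of a tropical hyperplane, in the Hilbert seminorm, is given by the spectral radius of a Shapley operator. We extend their theorem to tropical polynomials with arbitrary prescribed exponents, to the true geometric margin in an arbitrary norm, and to slack variables with a budget in each cell. For any number of classes, the best margin over all coefficients and all assignments of monomials to classes is the unique zero of a one-parameter spectral radius. A classifier within $\varepsilon$ of this margin can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. For overlapping data, the same zero gives the exact distance to weak separability. Finally, we determine what the spectral radius says about the distance to strict separability by a hyperplane. It confines that distance to an explicit interval whose endpoints are both attained and are NP-hard to tell apart.

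## 1 Introduction

A support vector machine chooses the decision boundary that stays farthest from the data. For affine boundaries this is a convex problem, whatever the norm, and slack variables absorb outliers. For piecewise-linear boundaries, a class may occupy a nonconvex union of cells, and one must also decide which cells belong to which class.

**Motivation: Margins in the Data Space.** Tropical polynomials, which are maxima of affine functions, are a natural family of such classifiers. The quantity of interest is how far a data point can move before its predicted label changes. We maximize this distance itself, in a norm chosen by the user.

**Previous Work on Tropical SVMs.** Gärtner and Jaggi [8] introduced classification by tropical hyperplanes. Tang, Wang and Yoshida [12] gave hard- and soft-margin linear programs in which the sectors containing the points are fixed beforehand. The cells of a tropical polynomial form a power diagram [3], and Borgwardt [4] optimized margins of power diagrams with fixed sites and one prescribed cell per class.

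Our starting point is Theorem 1 of Allamigeon, Boïté, Gaubert and Molfessis [2], which builds on the spectral approach to tropical regression of [1]. It avoids enumerating sector assignments and identifies the best hard margin of a hyperplane, in the Hilbert seminorm, as $-\rho(T)$ for a Shapley operator $T$. Three questions remain.

- For polynomials, [2] optimizes a margin in feature space, which gives only a lower bound in the data space.
- Slack variables are left as an open problem.
- The statement on overlapping data covers two classes only. As we show, it also fails if separability is read in the strict sense.

**From Games to Fixed-Point Search.** Mean-payoff games are now known to be solvable in strongly polynomial time, by a search procedure due to OpenAI; see Comin [5]. This already improves the pseudo-polynomial bound of [2], and we claim no credit for that consequence. Our operators involve distances to polyhedra and need not be piecewise linear. We therefore use the search as a black box for contractions, an application that [5] credits to Fearnley.

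**Contributions.**

1. We characterize the optimal geometric margin of tropical polynomial classifiers in any norm. It can exceed the margin of the classifier of [2] by an arbitrarily large factor.
2. The characterization allows slack variables, with any monotone loss and a budget in each cell.
3. We compute a globally optimal classifier, including the assignment of cells to classes, to precision $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
4. For any number of overlapping classes, we give the exact distance to weak separability. For hyperplanes, we also bound the distance to strict separability and prove that the bounds are optimal.

Section 2 fixes notation. Section 3 states the main theorem and Section 4 gives the algorithm. Section 5 treats strict separability, Section 6 compares our margin with the feature-space margin, and Section 7 lists open questions. Full proofs are in the appendices.

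## 2 Tropical Geometry Preliminaries

We write $[d]=\{1,\dots,d\}$, $e_i$ for the $i$-th basis vector, and $t_+=\max(t,0)$. Adding a scalar to a vector adds it to every coordinate. The data space $\mathbb R^m$ carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$.

**Tropical Polynomials and Cells.** Fix distinct exponents $\alpha_1,\dots,\alpha_d\in\mathbb R^m$, with $d\ge2$. A vector $a\in\mathbb R^d$ defines the tropical polynomial $\max_i(\langle\alpha_i,z\rangle-a_i)$. Its $i$-th monomial is the only maximizer on the open *cell*

$$O_i(a)=\{z: g_i(z,a)>a_i\},\qquad g_i(z,a)=\min_{j\ne i}\big(a_j+\langle\alpha_i-\alpha_j,z\rangle\big).$$

Cells are pairwise disjoint. A cell may be empty, but it is never the whole space. The *signed distance* of $x$ to a cell is

$$s_i(x,a)=\operatorname{dist}\big(x,\mathbb R^m\setminus O_i(a)\big)-\operatorname{dist}\big(x,O_i(a)\big).$$

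It is positive exactly on $O_i(a)$, and it equals $-\infty$ if the cell is empty. We fix constants

$$\Lambda\ge\max_{i,j}\|\alpha_i-\alpha_j\|_*,\qquad A\ge\max_i\|\alpha_i\|,\qquad c=\frac{\min_{i\ne j}|\alpha_i-\alpha_j|^2}{2A}.$$

**Classifiers, Losses and Margins.** The data are points $x^1,\dots,x^n\in\mathbb R^m$ with labels $y_p\in[K]$, where $K\ge2$ and every class is nonempty. A *classifier* is a pair $(a,\sigma)$ with $\sigma:[d]\to[K]$. It predicts $\sigma(i)$ on $O_i(a)$.

A *loss* is a nondecreasing, left-continuous function $\ell:[-\infty,\infty)\to[0,\infty)$ that is positive exactly on $(0,\infty)$. Examples are the hinge loss $t_+$, its square, and the counting loss $\mathbf 1_{t>0}$. If cell $i$ has label $k$, its total slack at level $\gamma\in\mathbb R$ is

$$L_i(a,k,\gamma)=\sum_{p:\,y_p\ne k}\ell\big(\gamma+s_i(x^p,a)\big).$$

Given budgets $b_1,\dots,b_d\ge0$, a classifier *has margin $\gamma$* if

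$$L_i(a,\sigma(i),\gamma)\le b_i\quad\text{for all } i\in[d].$$

For $b=0$ and $\gamma>0$, this says that every point is at distance at least $\gamma$ from every cell with another label. The data are *separable* if some classifier has a positive margin. They are *weakly separable* if some classifier has margin $0$.

Let $n_{\max}$ be the size of the largest class. We assume that, for some $\tau>0$,

$$(n-n_{\max})\,\ell(\tau)>\max_i b_i.\tag{1}$$

Such a $\tau$ always exists if $b=0$ or if $\ell$ is unbounded. The assumption only excludes budgets that would let one cell absorb all the data at any depth.

**The Hyperplane Case.** Tropical hyperplanes correspond to the space $\mathbb R^d/\mathbb R\mathbf 1$ with the Hilbert norm $\|x\|_H=\max_ix_i-\min_ix_i$. After normalizing $x_d=0$, the exponents are $e_1,\dots,e_{d-1},0$. In this case

$$s_i(x,a)=x_i-a_i-\max_{j\ne i}(x_j-a_j).\tag{2}$$

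Indeed, the right-hand side is 1-Lipschitz in $x$ and positive exactly on $O_i(a)$, and it changes by $t$ when $te_i$ is added to $x$.

## 3 Spectral Framework for Geometric Margins

**Shapley Operators.** A map $T:\mathbb R^d\to\mathbb R^d$ is a *Shapley operator* if it is order-preserving and $T(\lambda+a)=\lambda+T(a)$ for all $\lambda\in\mathbb R$. Such a map is nonexpansive in the sup norm. If $T(u)=\lambda+u$ for some $u\in\mathbb R^d$, then

$$\min_i\,(T(a)-a)_i\le\lambda\le\max_i\,(T(a)-a)_i\quad\text{for all }a\in\mathbb R^d.\tag{3}$$

To see this, compare $T(u)$ and $T(a)$ at a coordinate where $u-a$ is smallest, and then at one where it is largest. The eigenvalue $\lambda$ is therefore unique. It is the *spectral radius* $\rho(T)$; see [7] for the general theory.

**Constructing the Margin Operators.** Let $a[i\leftarrow t]$ denote $a$ with its $i$-th coordinate replaced by $t$. Raising $a_i$ shrinks cell $i$. We record how high $a_i$ must be for this cell to meet its budget under the best label:

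$$T_\gamma(a)_i=\min\Big\{t\in\mathbb R:\ \min_{k\in[K]}L_i(a[i\leftarrow t],k,\gamma)\le b_i\Big\}.\tag{4}$$

Lemma 6 shows that $T_\gamma$ is a Shapley operator with an eigenvector in $\mathbb R^d$. The minimum over $k$ is the second-maximum device of [2]. Taking the least shift that brings a loss within budget is the idea behind shortfall risk measures [6].

**Main Theorem: Spectral Margins.**

**Theorem 1** (Spectral Margin Criterion)**.** *Take any exponents, norm, labeled data, loss and budgets as in Section 2. For all $\gamma\in\mathbb R$ and $\varepsilon\ge0$,*

$$c\,\varepsilon\le\rho(T_{\gamma+\varepsilon})-\rho(T_\gamma)\le\Lambda\,\varepsilon.\tag{5}$$

*Hence $\gamma\mapsto\rho(T_\gamma)$ has a unique zero $\gamma^*$, and the following hold.*

*(1) Separability: The data are separable if and only if $\rho(T_0)<0$.*

*(2) Exact Margin: The largest margin of any classifier is $\gamma^*$. The operator $T_{\gamma^*}$ has a fixed point, and every fixed point attains this margin with a suitable $\sigma$.*

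*(3) Exact Overlap: If $\rho(T_0)\ge0$, then $-\gamma^*$ is the least $\delta$ such that the data can be made weakly separable by moving each point by at most $\delta$.*

*(4) Polynomial Time: In the input model of Section 4, for $\varepsilon\in(0,1)$, a classifier with margin $\gamma^*-\varepsilon$ can be computed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

*In the hyperplane case, $\gamma^*=-\rho(T_0)$.*

*Proof Sketch.* By construction, $a$ has margin $\gamma$ for some $\sigma$ exactly when $T_\gamma(a)\le a$.

The main difficulty is that cells can vanish. If $\alpha_i$ lies in the convex hull of the other exponents, an arbitrarily small change of $a$ can create a tiny cell beside a data point. The margin is then discontinuous in $a$, and an approximate eigenvector may be a poor classifier.

We remove this difficulty by subtracting a small multiple of $|\alpha_i|^2$ from each $a_i$. Up to short translations, this erodes all cells at once. It yields the lower bound in (5), and it turns approximate eigenvectors into classifiers that meet the budgets exactly. The complete proof is in Appendix A.

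**Relation to the Hyperplane Theorem.** For hyperplanes with $b=0$, formula (2) gives

$$T_0(a)_i=\min_k\ \max_{p:\,y_p\ne k}\Big(x^p_i+\min_{j\ne i}(a_j-x^p_j)\Big).\tag{6}$$

This is the diagonal-free operator of [2, Appendix A]. The operator in the main text of [2] is $\min(\mathrm{id},T_0)$, whose spectral radius is $\min(0,\rho(T_0))$. Parts (1) and (2) of their theorem are thus a special case of Theorem 1. We return to their part (3) in Section 5.

**Limitations.** As in [2], the exponents are chosen in advance. Budgets apply to individual cells, so we do not minimize the sum of all slacks. Taking every $b_i=B$ gives a margin at least as large as any achievable with total slack $B$, using total slack at most $dB$. The polynomial in part (4) has large degree, and we make no claim about practical running time.

## 4 Algorithm and Complexity

**Input Model.** The exponents, data, budgets, $\tau$ and $\varepsilon$ are rational, and $m,d,n,K$ all vary with the input. The loss maps rationals to rationals in polynomial time. The norm can be evaluated to precision $\eta$ in time polynomial in the length of its argument and $\log(1/\eta)$. It comes with a rational $\kappa$ such that $|z|/\kappa\le\|z\|\le\kappa|z|$, from which we obtain rational values of $\Lambda$ and $A$. This model covers the Euclidean, $\ell_1$, $\ell_\infty$ and Hilbert norms. Put

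$$W=\max_{i,j,p}|\langle\alpha_i-\alpha_j,x^p\rangle|,\qquad C_\gamma=W+\Lambda(|\gamma|+\tau).$$

**Computing Approximate Eigenvectors.** We use OpenAI's price search in the form presented by Comin. It is needed only for part (4) of Theorem 1.

**Theorem 2** (Price Search; see [5, Sections 1 and 4–6])**.** *There is a deterministic algorithm that, given integers $d$ and $B$, queries points $\pi\in\mathbb Q^d$ and receives a vector in $\{-1,1\}^d$ for each. It outputs a point $\pi^*$ in time polynomial in $d$ and $\log B$, with the following guarantee.*

*Let $\nu_{i,\omega}\in[-B,B]$ be integers, for $i\in[d]$ and $\omega=\pm1$. Suppose that at every query $\pi$ with $\max_{i,\omega}(\nu_{i,\omega}-\omega\pi_i)\ge0$, the answer in coordinate $i$ is $\omega$ for every maximizing pair $(i,\omega)$. Then $\omega\pi^*_i\ge\nu_{i,\omega}$ for all $i$ and $\omega$.*

Lemma 8 applies this search to a discounted version of $T_\gamma$.

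**The Complete Algorithm.**

**Algorithm 1** Maximum-Margin Tropical Polynomial

1. **Initialize:** set $\eta=c\varepsilon/9$ and $I=[-C_0/c,\;C_0/c]$.
2. **Bisect:** let $\gamma$ be the midpoint of $I$, and compute $a,\lambda$ with $\|T_\gamma(a)-\lambda-a\|_\infty\le\eta$.
   - If $\lambda>2\eta$, keep the left half of $I$ and repeat.
   - If $\lambda<-2\eta$, keep the right half of $I$ and repeat.
3. **Erode:** set $a'_i=a_i-\varepsilon|\alpha_i|^2/(6A)$ for all $i$.
4. **Assign cells:** compute $\tilde s_{ip}$ with $s_i(x^p,a')\le\tilde s_{ip}\le s_i(x^p,a')+\varepsilon/3$. Let $\sigma(i)$ be any $k$ with $\sum_{p:\,y_p\ne k}\ell(\gamma-2\varepsilon/3+\tilde s_{ip})\le b_i$.
5. **Output:** $(a',\sigma)$.

## 5 The Distance to Strict Separability

In this section we take tropical hyperplanes, $b=0$ and $2\le K\le d$. We write $\rho=\rho(T_0)$ and assume $\rho\ge0$. Let $\delta_{\rm sep}$ be the infimum of the $\delta$ for which the data can be made separable by moving each point by at most $\delta$.

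**Weak Versus Strict Separation.** Part (3) of [2, Theorem 1] describes $\rho$, for two classes, as the least perturbation that achieves separability. Its proof constructs a perturbation of size $\rho$ after which the spectral radius is $0$. This gives weak separability, and Theorem 1(3) shows that $\rho$ is exactly the distance to weak separability for every $K$.

Strict separability can be much farther away. Take $d=3$ and $r\in[0,1)$, and let each of two classes consist of the six points $re_i$ and $-e_i$. By (6), $T_0(0)=r\mathbf 1$, so $\rho=r$.

A classifier that uses both labels gives one of them to a single cell $i$. To separate the two copies of a point $x$, one copy must move by at least $|s_i(x,a)|$. Since $s_i(re_i,a)-s_i(-e_i,a)=1+r$, we obtain $\delta_{\rm sep}\ge(1+r)/2>\rho$.

**Sharp Bounds.** Let $R=\min_{\bar x}\max_p\|x^p-\bar x\|_H$ be the circumradius of the data, and put

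$$U_K(\rho,R)=\begin{cases}(\rho+R)/2&\text{if }K=2,\\ R&\text{if }K\ge3.\end{cases}$$

**Theorem 3** (Distance to Separability)**.**

*(1) Bounds: We have $\rho\le\delta_{\rm sep}\le U_K(\rho,R)$.*

*(2) Optimality: Fix $K\ge2$ and a rational $r\in[0,1)$. Among data sets with $R=1$ and $\rho=r$, both bounds are attained, and it is NP-hard to distinguish $\delta_{\rm sep}=r$ from $\delta_{\rm sep}=U_K(r,1)$.*

The proof is in Appendix B. Taking $r=0$ shows that, unless P = NP, no polynomial-time algorithm approximates $\delta_{\rm sep}$ within any finite factor. For $K\ge3$, it is NP-hard to tell whether an arbitrarily small perturbation suffices or whether nothing beats collapsing all the data to their circumcenter.

## 6 Connection to Feature-Space Margins

For polynomials, [2] applies the hyperplane method to the feature vectors $(\langle\alpha_i,x^p\rangle)_i$. When $b=0$, our $T_0$ is the operator (6) of these vectors. For separable data, (5) gives

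$$-\rho(T_0)/\Lambda\le\gamma^*\le-\rho(T_0)/c.$$

The left inequality is the type of guarantee obtained in [2, Section 5]. An eigenvector of $T_0$ can nevertheless be far from optimal in the data space.

Take $m=1$, exponents $0,1,N+1$ with $N\ge1$, and classes $\{-3\}$, $\{-1,1\}$, $\{3\}$. A separating classifier has breakpoints $t_1=a_2-a_1\in(-3,-1)$ and $t_2=(a_3-a_2)/N\in(1,3)$. Thus $\gamma^*=1$, attained at $(t_1,t_2)=(-2,2)$. For such classifiers,

$$T_0(a)-a=\big(t_1+1,\ \max(-3-t_1,\,N(t_2-3)),\ N(1-t_2)\big).$$

This vector equals $-\mathbf 1$ exactly when $(t_1,t_2)=(-2,\,1+1/N)$. Hence $\rho(T_0)=-1$, so every eigenvector separates the data and has these breakpoints. The eigenvector classifier therefore has geometric margin $1/N$, which is $N$ times smaller than the optimum.

## 7 Discussion and Future Work

The spectral method needs only that each cell shrinks when its own coefficient $a_i$ rises and grows when the others do. This is why it extends to other norms, to polynomials and to slack variables. For overlapping data, Theorem 3 marks its limit.

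Two questions seem natural. Is there an algorithm for Theorem 1(4) whose running time has small degree? What are the sharp analogues of Theorem 3 for general exponents and for the Euclidean norm?

## A Proof of Theorem 1 (Spectral Margin Criterion)

We begin with elementary properties of signed distances.

**Lemma 4.** *For every $i\in[d]$:*

*(a) $s_i(x,a)$ is nonincreasing in $a_i$, nondecreasing in $a_j$ for $j\ne i$, and unchanged when a scalar is added to $a$.*

*(b) $s_i(x,a)\le s_i(x',a)+\|x-x'\|$.*

*(c) $s_i(x,a)$ is lower semicontinuous in $a$.*

*(d) $s_i(x,a+\Lambda\varepsilon e_i)\le s_i(x,a)-\varepsilon$ for all $\varepsilon\ge0$.*

*Proof.* The signed distance to a set is nondecreasing under inclusion of sets, which gives (a).

Part (b) is trivial for an empty cell. It follows from the triangle inequality if $x$ and $x'$ are both inside or both outside the cell. Otherwise, the segment $[x,x']$ contains a boundary point $w$ of the cell, and

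$$|s_i(x,a)|+|s_i(x',a)|\le\|x-w\|+\|w-x'\|=\|x-x'\|.$$

For (c) and (d), define

$$\theta_\gamma(a)=\begin{cases}\max_{\|z-x\|\le\gamma}\,g_i(z,a)&\text{if }\gamma\ge0,\\ \min_{\|z-x\|\le-\gamma}\,g_i(z,a)&\text{if }\gamma\le0.\end{cases}$$

If $\gamma>0$, then $s_i(x,a)>-\gamma$ means that the closed ball of radius $\gamma$ about $x$ meets the open set $O_i(a)$. If $\gamma\le0$, it means that the closed ball of radius $-\gamma$ lies in $O_i(a)$. In both cases,

$$s_i(x,a)>-\gamma\iff a_i<\theta_\gamma(a).\tag{7}$$

Since $\theta_\gamma$ is continuous in $a$, this proves (c).

The function $g_i(\cdot,a)$ is $\Lambda$-Lipschitz, so $\theta_\gamma(a)$ is $\Lambda$-Lipschitz in $\gamma$. It also does not depend on $a_i$. If $s_i(x,a+\Lambda\varepsilon e_i)>-\gamma$, then (7) gives $a_i<\theta_\gamma(a)-\Lambda\varepsilon\le\theta_{\gamma-\varepsilon}(a)$, and hence $s_i(x,a)>-\gamma+\varepsilon$. As $\gamma$ is arbitrary, (d) follows. □

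The next lemma erodes all cells at once. It uses the paraboloid lifting familiar from power diagrams [3].

**Lemma 5.** *Let $q=(|\alpha_j|^2)_{j\in[d]}$, $\varepsilon\ge0$ and $a'=a-\frac{\varepsilon}{2A}q$. Then, for all $i$ and $x$,*

$$s_i(x,a')\le s_i(x,a+c\varepsilon e_i)+\varepsilon.$$

*Proof.* Put $\mu=\varepsilon/(2A)$ and let $z\in O_i(a')$. For every $j\ne i$,

$$\begin{aligned}\langle\alpha_i-\alpha_j,\,z+2\mu\alpha_i\rangle&>a_i-a_j-\mu(q_i-q_j)+2\mu\langle\alpha_i-\alpha_j,\alpha_i\rangle\\&=a_i-a_j+\mu|\alpha_i-\alpha_j|^2\\&\ge a_i+c\varepsilon-a_j.\end{aligned}$$

Thus $O_i(a')+2\mu\alpha_i\subseteq O_i(a+c\varepsilon e_i)$, which gives $s_i(x,a')\le s_i(x+2\mu\alpha_i,\,a+c\varepsilon e_i)$. Since $\|2\mu\alpha_i\|\le\varepsilon$, Lemma 4(b) concludes the proof. □

We obtain eigenvectors by the classical method of discounting [11] and letting the discount vanish.

**Lemma 6.** *Let $\gamma\in\mathbb R$ and $C=C_\gamma$.*

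*(a) $T_\gamma$ is a well-defined Shapley operator with $|T_\gamma(a)_i-\min_{j\ne i}a_j|\le C$. For all $\lambda\in\mathbb R$,*

$$T_\gamma(a)_i\le\lambda+a_i\iff\min_kL_i(a+\lambda e_i,k,\gamma)\le b_i.\tag{8}$$

*(b) For $\beta\in(0,1)$, the map $G(v)=T_\gamma(\beta v)$ has a unique fixed point $v$. It satisfies*

$$\|v\|_\infty\le\frac C{1-\beta},\qquad\|v\|_H\le2C,\qquad\|T_\gamma(v)-(1-\beta)v_1-v\|_\infty\le2C(1-\beta).$$

*(c) $T_\gamma$ has an eigenvector in $\mathbb R^d$, and $|\rho(T_\gamma)|\le C$.*

*Proof.* (a) The loss is nondecreasing and lower semicontinuous. By Lemma 4(a,c), the function $t\mapsto\min_kL_i(a[i\leftarrow t],k,\gamma)$ is therefore nonincreasing and lower semicontinuous.

Put $M=\min_{j\ne i}a_j$. At every data point and for every real $\gamma'$, we have $|\theta_{\gamma'}(a)-M|\le W+\Lambda|\gamma'|$. We apply (7) at $a[i\leftarrow t]$.

- If $t\ge M+C$, all signed distances are at most $-\gamma$, so the slack is $0$.
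- If $t<M-C$, they all exceed $\tau-\gamma$, so the slack exceeds $b_i$ for every $k$ by (1).

The set in (4) is thus a closed half-line whose endpoint lies in $[M-C,M+C]$. This gives the bound and (8). Order preservation and additive homogeneity follow from Lemma 4(a).

(b) The map $G$ is a $\beta$-contraction in the sup norm, so it has a unique fixed point $v$. By (a), $\|v\|_\infty\le\beta\|v\|_\infty+C$, which is the first bound. For $j\ne i$ we then have $v_i\le\beta v_j+C\le v_j+2C$, which is the second. Finally, every coordinate of $T_\gamma(v)-v=T_\gamma(v)-T_\gamma(\beta v)$ lies between $(1-\beta)\min_jv_j$ and $(1-\beta)\max_jv_j$. This gives the third.

(c) As $\beta\to1$, the vectors $v-v_1$ stay bounded and $|(1-\beta)v_1|\le C$. Along a subsequence they converge to some $u$ and $\lambda$. The third bound in (b) gives $T_\gamma(u)=\lambda+u$. □

**Lemma 7.** *Let $\varepsilon\ge0$.*

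*(a) $T_{\gamma+\varepsilon}(a)\le T_\gamma(a)+\Lambda\varepsilon$ for all $a$.*

*(b) If $T_\gamma(a)\le\lambda+a$ and $a'=a-\frac\varepsilon{2A}q$, then $T_{\gamma-\varepsilon}(a')\le\lambda-c\varepsilon+a'$.*

*Proof.* Lemma 4(d) gives $L_i(a[i\leftarrow t+\Lambda\varepsilon],k,\gamma+\varepsilon)\le L_i(a[i\leftarrow t],k,\gamma)$, which proves (a).

For (b), apply Lemma 5 to the vector $a+(\lambda-c\varepsilon)e_i$. This gives

$$L_i\big(a'+(\lambda-c\varepsilon)e_i,\,k,\,\gamma-\varepsilon\big)\le L_i(a+\lambda e_i,k,\gamma)$$

for all $i$ and $k$. Now use (8). □

**Lemma 8.** *Given rationals $\gamma$ and $\eta>0$, one can compute $a\in\mathbb Q^d$ and $\lambda\in\mathbb Q$ with $\|T_\gamma(a)-\lambda-a\|_\infty\le\eta$, in time polynomial in the input length and the lengths of $\gamma$ and $\eta$.*

*Proof. Evaluating distances.* For rational $a$, linear programming decides whether $O_i(a)$ is empty. If it is not, its closure is the full-dimensional rational polyhedron $\{z:g_i(z,a)\ge a_i\}$, and its complement is a union of $d-1$ closed half-spaces. The distance from $x^p$ to any of these polyhedra is the minimum of a convex function. Each polyhedron contains a rational point of polynomial length, which together with $\kappa$ bounds the minimizer. The ellipsoid method [9, Chapter 4] therefore computes $\tilde s\in\mathbb Q\cup\{-\infty\}$ with

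$$s_i(x^p,a)\le\tilde s\le s_i(x^p,a)+\zeta,$$

in time polynomial in the lengths involved and $\log(1/\zeta)$.

*Evaluating the operator.* For rational $t$, test the inequality in (4) with the values $\tilde s$ in place of the signed distances. If the test succeeds, then $t\ge T_\gamma(a)_i$. If it fails, then $t<T_{\gamma+\zeta}(a)_i\le T_\gamma(a)_i+\Lambda\zeta$. Bisection on the interval given by Lemma 6(a) thus evaluates $T_\gamma(a)$ to any precision in polynomial time.

*Finding the discounted fixed point.* We follow [5, Section 3.4] and check that the argument tolerates inexact evaluation. Put

$$C=C_\gamma,\qquad1-\beta=\frac{\eta}{4C+2\eta},\qquad\xi=\frac\eta6,\qquad\Delta=\frac{(1-\beta)\xi}{16},$$

and let $G$ and $v$ be as in Lemma 6(b). The integers $\nu_{i,\omega}=\lfloor(\omega v_i-\xi/2)/\Delta\rfloor$ are bounded in absolute value by $B=\lceil(C/(1-\beta)+\xi)/\Delta\rceil+1$.

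Run the search of Theorem 2. At a query $\pi$, put $z=\Delta\pi$, evaluate $G(z)-z$ to within $\Delta$, and return the signs, treating $0$ as positive. We have

$$\omega(v_i-z_i)-\xi/2-\Delta<\Delta(\nu_{i,\omega}-\omega\pi_i)\le\omega(v_i-z_i)-\xi/2.\tag{9}$$

Suppose that $(i,\omega)$ maximizes the middle term and that this maximum is nonnegative. Put $h=\omega(v_i-z_i)$. By (9), $h\ge\xi/2$ and $\|v-z\|_\infty\le h+\Delta$. Hence

$$\omega\big(G(z)_i-z_i\big)\ge h-\beta(h+\Delta)\ge(1-\beta)\xi/2-\Delta=7\Delta.$$

The returned sign is therefore $\omega$, as Theorem 2 requires. By (9), the output $a=\Delta\pi^*$ satisfies $\|a-v\|_\infty\le\xi/2+\Delta\le\xi$.

Set $\lambda=(1-\beta)a_1$. Lemma 6(b) and nonexpansiveness give $\|T_\gamma(a)-\lambda-a\|_\infty\le2C(1-\beta)+3\xi\le\eta$. □

*Proof of Theorem 1.* Apply Lemma 7(a) at an eigenvector of $T_\gamma$, and Lemma 7(b) at an eigenvector of $T_{\gamma+\varepsilon}$. Together with (3), this gives the two inequalities in (5). The map $\gamma\mapsto\rho(T_\gamma)$ is thus an increasing homeomorphism of $\mathbb R$. It has a unique zero $\gamma^*$, and $|\gamma^*|\le C_0/c$. In the hyperplane case, (2) gives $T_\gamma=T_0+\gamma$, so $\gamma^*=-\rho(T_0)$.

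*Parts 1 and 2.* By (8) with $\lambda=0$, a vector $a$ has margin $\gamma$ for some $\sigma$ if and only if $T_\gamma(a)\le a$. By (3) and Lemma 6(c), such a vector exists if and only if $\rho(T_\gamma)\le0$, that is, $\gamma\le\gamma^*$. The eigenvectors of $T_{\gamma^*}$ are its fixed points, and they attain $\gamma^*$. Finally, $\gamma^*>0$ if and only if $\rho(T_0)<0$.

*Part 3.* Suppose that a classifier has margin $0$ after the points are moved by at most $\delta$. By Lemma 4(b), it has margin $-\delta$ on the original data. Hence $\delta\ge-\gamma^*$.

Conversely, put $\delta=-\gamma^*\ge0$ and take a classifier $(a,\sigma)$ with margin $-\delta$. Points lying in no cell stay in place, and they contribute no slack at level $0$. If $x\in O_i(a)$, move $x$ toward a nearest point of the complement of $O_i(a)$, by the distance $\min(\delta,s_i(x,a))$.

The new point $x'$ lies in the closure of $O_i(a)$, and hence in no other cell. It also satisfies $s_i(x',a)\le(s_i(x,a)-\delta)_+$. Therefore $\ell(s_j(x',a))\le\ell(s_j(x,a)-\delta)$ for every $j$, and $(a,\sigma)$ has margin $0$ on the moved data.

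*Part 4.* Run Algorithm 1, using Lemma 8 in step 2. By (3), $|\lambda-\rho(T_\gamma)|\le\eta$, so $I$ always contains $\gamma^*$. Once $I$ has length at most $\eta/\Lambda$, (5) gives $|\lambda|\le2\eta$. The bisection therefore stops after polynomially many rounds.

When it stops, $|\rho(T_\gamma)|\le3\eta$, so $|\gamma-\gamma^*|\le\varepsilon/3$ by (5). We also have $T_\gamma(a)\le3\eta+a$, where $3\eta=c\varepsilon/3$. Lemma 7(b) gives $T_{\gamma-\varepsilon/3}(a')\le a'$.

By (8), each cell thus has a label that passes the test in step 4. Every label $k$ that passes satisfies $L_i(a',k,\gamma-2\varepsilon/3)\le b_i$. The output has margin $\gamma-2\varepsilon/3\ge\gamma^*-\varepsilon$, and hence also margin $\gamma^*-\varepsilon$. □

## B Proof of Theorem 3 (Distance to Separability)

We represent points by vectors in $\mathbb R^d$. For a classifier with $\sigma$ onto, define the *deficit* of the point $x^p$ as

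$$D_p(a,\sigma)=\max_j\,(x^p_j-a_j)-\max_{j:\,\sigma(j)=y_p}(x^p_j-a_j).$$

**Lemma 9.** *We have $\delta_{\rm sep}=\inf\max_pD_p(a,\sigma)$, where the infimum is over classifiers with $\sigma$ onto.*

*Proof.* By (2), a classifier has a positive margin exactly when, for every $p$, all maximizing coordinates of $x^p-a$ have label $y_p$. In that case $\sigma$ is onto and all deficits vanish. A deficit is 1-Lipschitz in the point for $\|\cdot\|_H$, so $\delta_{\rm sep}$ is at least the infimum.

Conversely, fix $(a,\sigma)$ and $\eta>0$. For each $p$, choose a coordinate attaining the second maximum in the definition of $D_p$, and raise it by $D_p+\eta$. It becomes the only maximizer of $x^p-a$, so the moved data are separable. □

*Proof of Theorem 3(1).* Separable data are weakly separable, so $\rho\le\delta_{\rm sep}$ by Theorem 1(3). Let $\bar x$ be a circumcenter. With $a=\bar x$ and any onto $\sigma$, all deficits are at most $R$. Thus $\delta_{\rm sep}\le R$.

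Now let $K=2$. Take a classifier $(a,\sigma)$ with margin $-\rho$, and choose $i$ maximizing $\bar x_i-a_i$. For all $p$ and $j\ne i$,

$$(x^p_i-a_i)-(x^p_j-a_j)\ge(x^p_i-\bar x_i)-(x^p_j-\bar x_j)\ge-R.$$

Hence $s_i(x^p,a)\ge-R$ for all $p$. The margin condition also gives $s_i(x^p,a)\le\rho$ whenever $y_p\ne\sigma(i)$.

Keep the label of cell $i$, give the other label to all other cells, and lower $a_i$ by $(R-\rho)/2$. This raises $s_i$ by $(R-\rho)/2$. The deficit is now $(-s_i)_+$ for points of class $\sigma(i)$ and $(s_i)_+$ for the others. Both are at most $(\rho+R)/2$. □

*Proof of Theorem 3(2).* It is NP-hard to decide whether the vertices of a hypergraph can be 2-colored with no monochromatic edge [10]. Take such a hypergraph, with at least one edge and with all edges of size at least 2.

*Construction.* If $K=2$, consider the single pair of labels $\{1,2\}$. If $K\ge3$, consider the three pairs contained in $\{1,2,3\}$. The coordinates consist of one copy of the vertex set for each pair, together with $K$ spare coordinates. A *demand* is a pair $(E,k)$, where $E$ is an edge in the copy of a pair containing $k$. The data are:

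- the indicator vector $\mathbf 1_{E\cup\{i\}}$ with label $k$, for every demand $(E,k)$ and every coordinate $i$;
- the vector $re_i$ with label $k$, for every coordinate $i$ and every $k\in[K]$.

All points are within distance 1 of the origin. For distinct spare coordinates $i,j$, the points $\mathbf 1_{E\cup\{i\}}$ and $\mathbf 1_{E\cup\{j\}}$ are at distance 2. Thus $R=1$.

Every class contains $re_i$, which satisfies $s_i(re_i,0)=r$, and every other point $x$ satisfies $s_i(x,0)\le0$. Thus $T_0(0)=r\mathbf 1$ and $\rho=r$.

*Colorable case.* Color each copy properly with the two labels of its pair, give the spare coordinates the labels $1,\dots,K$, and take $a=0$. The indicator vectors have deficit $0$, and the vectors $re_i$ have deficit at most $r$. By Lemma 9 and part (1), $\delta_{\rm sep}=r$.

*Non-colorable case.* Take any classifier with $\sigma$ onto, and let $D$ be its largest deficit. For each label $k$, let $i_k$ minimize $a_j$ over the coordinates $j$ with label $k$.

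Say that $k$ *fails* if, for some demand $(E,k)$, no coordinate of $E$ has label $k$. At least one label of each pair $\{k,l\}$ fails. Otherwise, splitting its copy into the vertices with label $k$ and the rest would be a proper 2-coloring.

Suppose that $k$ fails on $E$, and let $l\ne k$. The point $\mathbf 1_{E\cup\{i_l\}}$ with label $k$ vanishes on all coordinates with label $k$. Its deficit gives

$$D\ge1+a_{i_k}-a_{i_l}.\tag{10}$$

The deficit of the point $re_{i_k}$ with label $l$ gives

$$D\ge r+a_{i_l}-a_{i_k}.\tag{11}$$

If $K=2$, adding (10) and (11) gives $D\ge(1+r)/2$. If $K\ge3$, at least two labels $k,l\in\{1,2,3\}$ fail, and adding (10) for $(k,l)$ and for $(l,k)$ gives $D\ge1$. By Lemma 9 and part (1), $\delta_{\rm sep}=U_K(r,1)$.

The construction takes polynomial time, and both cases occur. This proves attainment and NP-hardness. □
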